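# Minimax Selection among Dynamic Treatment Rules when the Blip Functions are Smooth and the Covariate Distribution is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial supplies $n$ validation observations, and $M$ candidate treatment rules, each a function of a $p$-dimensional covariate, have been fitted on other data. We determine how much mean outcome must be lost in selecting one of them. The candidates are arbitrary. We assume a bounded outcome, a blip function that is Hölder smooth of order $\beta>1$ and crosses zero with nonvanishing gradient, and a covariate density that is bounded above and below but otherwise unrestricted.

For libraries of polynomial size and fixed $0<\epsilon\le 1/4$, the smallest possible remainder in an oracle inequality with leading constant $1+\epsilon$ is, up to logarithmic factors,

$$n^{-2\beta/(2\beta+1)}\ \text{ if } p\le\beta+2,\qquad n^{-4\beta/(3\beta+p)}\ \text{ if } \beta+2\le p\le 3\beta,\qquad n^{-2/3}\ \text{ if } p\ge 3\beta .$$

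Cross-validating the mean outcome therefore has the optimal exponent exactly when $p\ge3\beta$. We also find the minimax excess regret of selectors with leading constant one, at every level of oracle regret above this remainder, and its dependence on the number of additional unlabeled covariates. The upper and lower bounds agree up to constants when $\log_2 n\le\log_2M\le n^{(p-1)/(2\beta+p)}$. One selector attains all these rates knowing only an upper bound on $\beta$.

Without unlabeled covariates, the same rates hold for any fixed number of treatment times. This requires fair-coin randomization, nested covariates with conditional densities bounded above and below, and smooth blip functions that cross zero transversally in the newest covariates.

## 1 Introduction

Consider $n$ independent subjects from a randomized trial, for each of whom we record covariates, one or more binary treatments, and a final outcome. A treatment rule assigns treatment as a function of a chosen summary $V$ of the covariates. Its regret is the mean outcome that it loses relative to the best rule based on $V$. The best rule treats when the blip function, the conditional treatment effect given $V$, is positive. Many algorithms for learning this rule are available, and super-learning proposes to fit all of them and choose on validation data. Its justification is an oracle inequality, which says that the chosen candidate is nearly as good as the best one.

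Van der Laan (2013) proposed two criteria for this choice. The *blip selector* minimizes a squared error for the blip function. The *value selector* maximizes an estimate of the mean outcome. Section 4.3 of that article argues that the value selector matches the oracle when the oracle regret is of larger order than $n^{-2/3}$, and may fail otherwise. It suggests that the value selector is preferable only when $V$ has higher dimension, and leaves the comparison to future work. Luedtke and van der Laan (2016) developed the methodology further, and Schuler et al. (2018) and Montoya et al. (2023) compared criteria by simulation. Behind this comparison is a more basic question: how well can *any* selector do?

For squared error the optimal remainder is $(\log M)/n$ (van der Laan and Dudoit, 2003; Tsybakov, 2003; for blip functions, Lan and Syrgkanis, 2023). For regret, the closest result is that of Lecué (2007, Theorems 3 and 4) in classification. Let $R_*$ be the oracle regret. Under the margin condition that a transversal crossing implies, he shows that the optimal excess over $R_*$ is of order

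$$R_*^{1/4}\left(\frac{\log M}{n}\right)^{1/2}+\left(\frac{\log M}{n}\right)^{2/3},$$

and that the analogue of the value selector attains it.

That theory makes no smoothness assumption. Yet smoothness is the usual reason why candidates have small regret: plug-in rules attain $n^{-2\beta/(2\beta+p)}$ (Audibert and Tsybakov, 2007; see also Luedtke and Chambaz, 2017). The difficulty of cross-validating very accurate classifiers was observed by Hall and Kang (2005) and Yang (2006). For linear and threshold rules, smoothing the criterion gives the exponent $2\beta/(2\beta+1)$ when the relevant covariate densities are smooth too (Horowitz, 1992; Feng, Ning and Zhao, 2022; Crippa, 2024).

We solve the selection problem for arbitrary libraries when only the blip functions are smooth. With $\ell$ of order $\log(Mn)$, the remainder we obtain is

$$\min\left\{\Big(\frac{\ell}{n}\Big)^{2/3},\ \max\left[\Big(\frac{\ell}{n}\Big)^{\frac{2\beta}{2\beta+1}},\ \Big(\frac{\ell}{n^2}\Big)^{\frac{2\beta}{3\beta+p}}\right]\right\}.$$

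Under the assumptions in the abstract, and for libraries of polynomial size, our bounds have three consequences.

* The exponent $2\beta/(2\beta+1)$ survives only up to dimension $\beta+2$. Beyond that, ignorance of the covariate distribution becomes the leading source of error. From dimension $3\beta$ on, smoothness does not improve the exponent at all.
* For every $p\ge2$, our selector is asymptotically equivalent to the oracle whenever the oracle regret is at least of the plug-in order $n^{-2\beta/(2\beta+p)}$. The oracle inequality for the value selector gives this only for $p>\beta$.
* Additional treatment times change the constants but not the rate. The leading constant remains one, although the later rules of a candidate may be arbitrarily rough.

Several of our tools are borrowed. We use balancing weights of minimal variance (Zubizarreta, 2015) and the norming-set argument of Jetter, Stöckler and Ward (1999). We adapt to smoothness by a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997), and select through pairwise comparisons (Birgé, 2006). The lower bound perturbs a regression and a density with coupled random signs, an idea from Robins et al. (2009). The effect of the covariate design on pointwise estimation of treatment effects is studied by Kennedy et al. (2024) and Hou and Li (2026).

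### 1.1 Organization of article

Sections 2 to 6 concern a single treatment time. Section 2 defines the problem and the rates, and Section 3 constructs the selector. Section 4 proves its oracle inequality, Section 5 proves the lower bounds, and Section 6 draws the consequences for super-learning. Section 7 treats multiple time points, and Section 8 concludes. The Appendix constructs a pilot rule used in Section 7.

## 2 Formulation of the selection problem: single time-point treatment

Let $O=(W,A,Y)\sim P$, with $A\in\{0,1\}$, $Y\in[0,1]$, and a known treatment mechanism $g(A\mid W)$ bounded away from zero. Let $V\in[0,1]^p$ be a function of $W$. Define

$$D=\frac{(2A-1)Y}{g(A\mid W)},\qquad \tau(V)=E(D\mid V),$$

so that $\tau$ is the blip function. Our upper bounds use only this conditional mean and a known bound $|D|\le b$. An augmented version of $D$, with a bounded regression fitted on other data, serves equally well.

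For a rule $d:[0,1]^p\to\{0,1\}$, let $\Psi(d)$ be its mean outcome. The optimal rule is $d^*=I(\tau>0)$, and

$$\Psi(d)-\Psi(d')=E[(d-d')\tau],\qquad R(d)\equiv\Psi(d^*)-\Psi(d)=E[\,|\tau|\,I(d\ne d^*)].$$

We condition on the training data, so the library $d_1,\dots,d_M$, $M\ge2$, is fixed. Write $R_j=R(d_j)$ and $R_*=\min_jR_j$.

We observe independent copies $O_1,\dots,O_n$. We may also observe further independent copies $V_{n+1},\dots,V_N$ of the covariate alone. The usual setting is $N=n$. We take $n\le N\le n^p$, since a larger $N$ would not change the rates below.

Fix $\beta>1$, $L\ge1$, $B\ge3$ and $0<c_0<1/4$. The model $\mathcal M(\beta)$ consists of the laws satisfying three conditions.

* **(A1)** $V$ has a Lebesgue density with values in $[1/B,B]$.
* **(A2)** The partial derivatives of $\tau$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
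* **(A3)** $\|\nabla\tau(v)\|\ge c_0$ whenever $|\tau(v)|\le c_0$.

The user supplies an integer $m\ge\beta$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p,\beta,m,L,B,c_0,b$, and later on the number of time points.

For $1\le\ell\le n$ and $t>0$, define

$$u_0(t)=\Big(\frac{\ell}{nt}\Big)^{1/2},\qquad u_1=\Big(\frac{\ell}{n}\Big)^{\frac{\beta}{2\beta+1}},\qquad u_2(t)=\Big(\frac{\ell}{nNt}\Big)^{\frac{\beta}{2\beta+p}},$$

$$u(t)=\min\{u_0(t),\ \max(u_1,u_2(t))\}.\tag{1}$$

The function $u(t)$ is nonincreasing and $tu(t)$ is increasing. The solution of $u(w)=w$ is

$$w=\min\left\{\Big(\frac{\ell}{n}\Big)^{1/3},\ \max\left[\Big(\frac{\ell}{n}\Big)^{\frac{\beta}{2\beta+1}},\ \Big(\frac{\ell}{nN}\Big)^{\frac{\beta}{3\beta+p}}\right]\right\}.\tag{2}$$

Since $(\ell/n)^{1/2}\le w\le1$, we have

$$u(t)\le w\le t\quad\text{and}\quad \ell/n\le w^2\le tu(t)\qquad\text{for }t\ge w.\tag{3}$$

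Two rules with regret $t^2$ disagree on a set of probability at most of order $t$. The quantity $u(t)$ is the accuracy with which the average of $\tau$ over that set can be learned. Using only the outcomes inside the set gives $u_0$. Borrowing outcomes from nearby gives $u_1$. The term $u_2$ is the cost of learning how the probability of the set is distributed along the decision boundary.

## 3 A selector based on local balancing

### 3.1 Estimating the difference between two mean outcomes

Let $r:[0,1]^p\to\{-1,0,1\}$ be given, for instance $r=d_j-d_k$, and write $r_i=r(V_i)$. For each dyadic $h\in[1/N,1]$, partition $[0,1]^p$ into cubes $Q$ of side $h$. Let $\omega^h\in[-1,1]^N$ minimize $\sum_i\omega_i^2$ subject to

$$\sum_{i\le N}|\omega_i|\le2\sum_{i\le N}|r_i|,\qquad \sum_{i\le N:\,V_i\in Q}(\omega_i-r_i)\phi(V_i)=0,\tag{4}$$

for every cube $Q$ and every polynomial $\phi$ of degree less than $m$. The vector $(r_i)$ is feasible, and the minimizer is unique. Also put $\omega^0=(r_i)$. Define

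$$\hat\Delta_h=\frac1n\sum_{i\le n}\omega_i^hD_i,\qquad \|\omega^h\|_N^2=\frac1N\sum_{i\le N}(\omega^h_i)^2,\qquad s_h=3b\left(\|\omega^h\|_N\sqrt{\frac\ell n}+\frac\ell n\right).$$

Starting from zero, project successively onto the intervals $[\hat\Delta_h-s_h,\hat\Delta_h+s_h]$, in the order $h=1,1/2,\dots$ and finally $h=0$. Call the result $\tilde\Delta(r)$. The next lemma explains why no bandwidth has to be chosen.

**Lemma 1.** *Let $I_1,I_2,\dots$ be finitely many closed intervals with half-lengths $s_i\le\infty$. Suppose that $I_i$ contains a point within $\delta_i$ of a number $\Delta$, where $\delta_1\ge\delta_2\ge\cdots$. Then successive projection onto these intervals ends within $\min_i(2s_i+\delta_i)$ of $\Delta$.*

**Proof:** After step $i$ the error is at most $2s_i+\delta_i$. At a later step $j$, the new point lies between the old point and any given point of $I_j$. Its error is therefore at most the larger of the old error and $\delta_j\le\delta_i$. □

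### 3.2 The selector

Take $\ell=2\log(MN)$ and $\tilde\Delta_{kj}=\tilde\Delta(d_k-d_j)$. We select the candidate whose worst estimated shortfall is smallest:

$$\hat\jmath\in\arg\min_j\max_k\tilde\Delta_{kj}.\tag{5}$$

If $\tilde\Delta$ is replaced by $\hat\Delta_0$, then (5) is the value selector.

## 4 Oracle inequality: single time-point treatment

**Theorem 1.** *Let $1<\beta\le m$ and $\ell=2\log(MN)\le n$. For every library and every $P\in\mathcal M(\beta)$,*

$$E\,R_{\hat\jmath}\le R_*+C\,t\,u(t),\qquad t=\max(\sqrt{R_*},\,w).\tag{6}$$

*In particular, for every $\epsilon\in(0,1]$,*

$$E\,R_{\hat\jmath}\le(1+\epsilon)R_*+Cw^2/\epsilon.\tag{7}$$

We need four lemmas. The first shows that a set on which errors cost little is thin at every scale.

**Lemma 2.** *Assume (A1)–(A3). For every dyadic cube $Q$ of side $h\le1$ and every $y>0$, we have $P(V\in Q,\ |\tau|\le y)\le Cyh^{p-1}$. Consequently, for every measurable set $S$,*

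$$\sum_QP(S\cap Q)^2\le Ch^{p-1}E[\,|\tau|I_S].\tag{8}$$

**Proof:** By (A2), there is a dyadic constant $h_0$ such that each $\partial_i\tau$ varies by at most $c_0/(2\sqrt p)$ on a cube of side $h_0$. Suppose that $h\le h_0$, $y\le c_0$, and $Q$ meets $\{|\tau|\le y\}$. By (A3), some $\partial_i\tau$ has constant sign and modulus at least $c_0/(2\sqrt p)$ throughout $Q$. Each segment of $Q$ in direction $i$ then meets $\{|\tau|\le y\}$ in length at most $Cy$, and (A1) gives the first claim. For $y>c_0$ that claim is immediate. For $h>h_0$ it follows by summing over subcubes of side $h_0$.

It follows that $P(S\cap Q)\le Cyh^{p-1}+E[\,|\tau|I_{S\cap Q}]/y$. Minimize over $y$, square, and sum over $Q$. □

Divide each cube $Q$ into $(4pm^2)^p$ congruent subcubes $Q_\alpha$. Let $N_\alpha$ be the number of sample points in $Q_\alpha$, and put $Z_Q=\min_\alpha N_\alpha$. Write $\bar\phi_\alpha$ for the sample mean of $\phi$ over $Q_\alpha$.

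**Lemma 3.** *If $Z_Q\ge1$, then for every $v\in Q$ there are numbers $c_\alpha(v)$ with $\sum_\alpha|c_\alpha(v)|\le2$ such that $\phi(v)=\sum_\alpha c_\alpha(v)\bar\phi_\alpha$ for all polynomials $\phi$ of degree less than $m$.*

**Proof:** Markov's polynomial inequality gives $|\partial_i\phi|\le 2m^2h^{-1}\sup_Q|\phi|$ on $Q$. Thus $\phi$ varies by at most $\frac12\sup_Q|\phi|$ on a subcube, and $\sup_Q|\phi|\le2\max_\alpha|\bar\phi_\alpha|$. The map $(\bar\phi_\alpha)_\alpha\mapsto\phi(v)$ is therefore a well-defined linear functional of norm at most 2 for the maximum norm. Extend it by the Hahn–Banach theorem. □

The next lemma is the main estimate. Its second term is the source of $u_2$.

**Lemma 4.** *Assume (A1)–(A3) and $Nh^p\ge1$, and let $S=\{r\ne0\}$. With probability at least $1-C\sqrt Ne^{-\ell}$,*

$$\|\omega^h\|_N^2\le C\left\{\frac{E[\,|\tau|I_S]}{h}+\frac{P(S)}{Nh^p}+\frac{\ell}{N}\right\}.$$

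**Proof:** We first exhibit feasible weights. Let $X_Q$ be the number of sample points in $S\cap Q$. If $Z_Q\ge\max(1,4X_Q)$, give each point of $Q_\alpha$ the weight

$$N_\alpha^{-1}\sum_{V_i\in Q}r_ic_\alpha(V_i).$$

These weights balance polynomials on $Q$. Their absolute values are at most $1/2$ and sum to at most $2X_Q$, and their squares sum to at most $4X_Q^2/Z_Q$. In all other cubes use the weights $r_i$. This shows that

$$N\|\omega^h\|_N^2\le\sum_QT_Q,\qquad T_Q=\min(X_Q,\ 4X_Q^2/Z_Q),$$

where $T_Q=X_Q$ if $Z_Q=0$.

Now let the sample size be Poisson with mean $N$, so that different cubes are independent. This Poisson variable equals $N$ with probability at least $1/(e\sqrt N)$. Returning to the fixed sample size therefore multiplies failure probabilities by at most $e\sqrt N$.

Put $\lambda=Nh^p$ and $\nu_Q=NP(S\cap Q)\le B\lambda$. By (A1), each $N_\alpha$ has mean at least $2c_1\lambda$, for a constant $c_1>0$. The event $F_Q=\{Z_Q<c_1\lambda\}$ thus has probability at most $Ce^{-c_1\lambda/4}$. Dropping the subscript $Q$, we have

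$$T\le C\nu^2/\lambda+U+U',\qquad U=\min\Big(X,\frac{4X^2}{c_1\lambda}\Big)I(X>e^3\nu),\qquad U'=XI_F .$$

Using $e^U-1\le Ue^U$ and $j!\ge(j/e)^j$, we obtain

$$Ee^U-1\le\frac C\lambda\sum_{j>e^3\nu}j^2e^j\frac{\nu^j}{j!}\le\frac{C\nu}\lambda\sum_{j\ge1}je^{3-j}\le\frac{C\nu}\lambda .$$

Choose a constant $\theta\in(0,1]$ with $B(e^{2\theta}-1)/2\le c_1/16$. Adding a point to the sample cannot increase $I_F$. The Mecke formula for a Poisson process, followed by the Cauchy–Schwarz inequality, therefore gives

$$Ee^{\theta U'}-1\le\theta E[Xe^{\theta X}I_F]\le\theta e^\theta\nu\,E[e^{\theta X}I_F]\le C\nu\, e^{\nu(e^{2\theta}-1)/2}e^{-c_1\lambda/8}\le\frac{C\nu}{\lambda}.$$

By independence and the exponential Markov inequality, with probability at least $1-2e^{-\ell}$,

$$\sum_QT_Q\le C\Big\{\sum_Q(\nu_Q^2+\nu_Q)/\lambda+\ell\Big\}.$$

Finally, $\sum_Q\nu_Q/\lambda=P(S)/h^p$, and (8) gives $\sum_Q\nu_Q^2/\lambda\le CN\,E[\,|\tau|I_S]/h$. □

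We state the bound for a single comparison in the generality needed in Section 7. In this section we use it with $\eta=0$.

**Lemma 5.** *Let $V$ have dimension at most $p$, and let $V$ and a function $\tau$ satisfy (A1)–(A3). Let $|D|\le b$, and suppose that $f=E(D\mid V)$ satisfies $\|f-\tau\|_\infty\le\eta$. Let $S=\{r\ne0\}$ and $t\ge w$. Suppose that, for some constant $\kappa$,*

$$P(S)\le\kappa t,\qquad E[\,|\tau|I_S]\le\kappa t(t+\eta),$$

*and that either $u(t)=u_0(t)$ or $\eta\le\kappa u(t)$. Then, with probability at least $1-C\sqrt Ne^{-\ell}$,*

$$|\tilde\Delta(r)-E[rf]|\le Ctu(t),$$

*where $C$ also depends on $\kappa$.*

**Proof:** Put $\bar\Delta_h=N^{-1}\sum_{i\le N}\omega_i^hf(V_i)$, and introduce the unobserved $D_i$ for $n<i\le N$. Given the covariates, Hoeffding's inequality places $N^{-1}\sum_{i\le N}\omega^h_iD_i$ within $b\|\omega^h\|_N\sqrt{2\ell/N}$ of $\bar\Delta_h$, except with probability $2e^{-\ell}$.

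The weights are equivariant under permutations of the sample. Given the unordered pairs $(V_i,D_i)$, the statistic $\hat\Delta_h$ is therefore the mean of $n$ draws without replacement from the numbers $\omega_i^hD_i$. Bernstein's inequality holds for such draws (Hoeffding, 1963, Theorem 4). It bounds the sampling error by $b\|\omega^h\|_N\sqrt{2\ell/n}+2b\ell/n$, except with probability $2e^{-\ell}$.

Take a union bound over $h$ and apply Bernstein's inequality twice more. Outside an event of the stated probability, $|\hat\Delta_h-\bar\Delta_h|\le s_h$ for all $h$, and

$$\frac1N\sum_i|r_i|\le Ct,\qquad |\bar\Delta_0-E[rf]|\le C\left(\sqrt{E[\,|f|I_S]\,\ell/n}+\ell/n\right).\tag{9}$$

The first inequality uses $\ell/N\le t$, which follows from (3).

On a cube of side $h$, the function $f$ is within $Ch^\beta+\eta$ of a polynomial of degree less than $m$. Hence (4) and (9) give

$$|\bar\Delta_h-\bar\Delta_0|\le\delta_h\equiv Ct(h^\beta+\eta)\qquad(h>0).$$

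Put $\delta_0=0$. By Lemma 1,

$$|\tilde\Delta(r)-\bar\Delta_0|\le\min_h\,(2s_h+\delta_h).\tag{10}$$

Write $u=u(t)$. If $u=u_0(t)$, take $h=0$ in (10). By (9) and (3), the total error is at most $C(\sqrt{t\ell/n}+\ell/n)\le Ctu$.

Otherwise $u=\max(u_1,u_2(t))<u_0(t)$ and $\eta\le\kappa u\le\kappa t$. Both $E[\,|\tau|I_S]$ and $E[\,|f|I_S]$ are then at most $Ct^2$. Choose a dyadic $h\le1$ with $u^{1/\beta}\le h<2u^{1/\beta}$. The inequalities $u\ge u_1$ and $u\ge u_2(t)$ give

$$\frac{\ell}{nh}\le u^2,\qquad\frac{\ell}{nNth^p}\le u^2 .$$

The second implies $Nh^p\ge u_0(t)^2/u^2>1$, so this $h$ is on the grid and Lemma 4 applies. If $V$ has dimension less than $p$, the hypothesis of Lemma 4 still holds and its bound is smaller. Thus

$$s_h\le C\left(t\sqrt{\frac{\ell}{nh}}+\sqrt{\frac{t\ell}{nNh^p}}+\frac\ell n\right)\le Ctu,\qquad \delta_h\le Ctu.$$

Since $u\ge u_1\ge\sqrt{\ell/n}$, the error in (9) is also at most $Ctu$. □

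**Proof of Theorem 1:** For $r=d_k-d_j$ we have $E[\,|\tau|I_S]\le R_j+R_k$. By (8) with $h=1$, we have $P(S)\le C\sqrt{R_j+R_k}$. Apply Lemma 5 with $t_{jk}=\max(\sqrt{R_j+R_k},w)$. Except with probability $CM^2\sqrt Ne^{-\ell}\le C/n$,

$$|\tilde\Delta_{kj}-(R_j-R_k)|\le Ct_{jk}u(t_{jk})\qquad\text{for all }j,k.\tag{11}$$

Let $*$ denote an oracle index, and put $x_j=R_j-R_*$. Then $t\le t_{j*}\le\sqrt2\,t+\sqrt{x_j}$. Since $u$ is nonincreasing and $u(t)\le t$, the error in a comparison between $j$ and $*$ is at most

$$C(\sqrt2\,t+\sqrt{x_j})\,u(t)\le x_j/2+\Gamma,\qquad\Gamma=C'tu(t).$$

It follows that $\max_k\tilde\Delta_{k*}\le\Gamma$, whereas $\max_k\tilde\Delta_{kj}\ge\tilde\Delta_{*j}\ge x_j/2-\Gamma$. By (5), $x_{\hat\jmath}\le4\Gamma$.

Regrets are at most one, so the exceptional event contributes at most $C/n\le Ctu(t)$. This proves (6). Inequality (7) follows from $tu(t)\le w\sqrt{R_*}+w^2$. □

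## 5 Minimax lower bounds

**Theorem 2.** *Evaluate $u$ and $w$ at $\ell=\min\{\log_2M,\ n^{(p-1)/(2\beta+p)}\}$.*

*(a) For every $t\in[w,1]$ there is a library of $M$ rules with the following property. For every selector $\hat\jmath$, some $P\in\mathcal M(\beta)$ has $R_*\le t^2$ and*

$$E\,R_{\hat\jmath}-R_*\ge c\,t\,u(t).$$

*(b) There is a library of $M$ rules with the following property. For every estimated rule $\hat d$, whether or not it belongs to the library, some $P\in\mathcal M(\beta)$ has*

$$E\,R(\hat d)-\tfrac54R_*\ge c\,w^2 .$$

Theorems 1 and 2 agree up to constants when $\log_2n\le\log_2M\le n^{(p-1)/(2\beta+p)}$. For every $p\ge1$ and every library size polynomial in $n$, they agree up to a power of $\log n$.

**Proof of Theorem 2:** Write $u=u(t)$, $h=u^{1/\beta}$ and $H=\max(h,t)$. By (2), (3) and the bound on $\ell$, we have $u\le w\le n^{-\beta/(2\beta+p)}$. Hence

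$$nh^{2\beta+p}\le1.\tag{12}$$

We distinguish two cases. In *Case I*, $u\le u_1$. In *Case II*, $u>u_1$, so that $u=\min(u_0(t),u_2(t))$. In Case II we also have $t=\ell/(nu_0(t)^2)<\ell/(nu_1^2)=u_1^{1/\beta}<h$, so $H=h$. Case II cannot occur for $p=1$, because then $Nt\ge1$ implies $u_2(t)\le u_1$.

*The laws.* Put $x=v_p-\frac12$ and $z=(v_1,\dots,v_{p-1})$. For $p\ge2$, divide the range of $z$ into congruent cubes, called blocks, of side $1/\lfloor\ell^{1/(p-1)}\rfloor$. There are at most $\ell$ blocks, each of volume at most $C/\ell$. By (12) their side is at least $h$. Divide each block into congruent cubes, called cells, with side in $[h,2h]$.

Fix a nonzero smooth function $\varphi_0$, compactly supported in $(0,1)^{p-1}$, bounded by one, and odd under reflection of its first coordinate about $1/2$. Let $\varphi(z)$ consist of a rescaled copy of $\varphi_0$ on each cell, and put $\gamma=\int\varphi_0^2$. For $p=1$ use one block, one cell, and $\varphi=\gamma=1$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$.

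Let $\sigma(z)$ be a sign that is constant on blocks, and let $\xi(z)$ be a sign that is constant on cells. For a small constant $\theta\le1/4$, define

$$\tau(v)=\tfrac12\{x-\theta u\,\chi(x/H)\,\sigma(z)\xi(z)\varphi(z)\}.$$

The perturbation has derivatives of order $j$ bounded by $C_j\theta h^{\beta-j}$, so (A2) and (A3) hold for small $\theta$. The optimal rule is $I(x>\theta u\sigma\xi\varphi)$. Let $W=V$, let $A$ be a fair coin, and let $Y$ be Bernoulli with mean $\frac12+(A-\frac12)\tau(V)$.

The density $\pi$ of $V$ and the library $\{d_\sigma\}$ depend on the case.

* In Case I, take $\xi\equiv1$, $\pi\equiv1$ and $d_\sigma=I(x>\theta t\sigma\varphi)$.
* In Case II, take $\pi=1+\frac12\,\xi\,\mathrm{sign}(\varphi)\,I(|x|\le\theta t)$ and $d_\sigma=I(x>\theta t\sigma|\varphi|/2)$.

The oddness of $\varphi_0$ makes $\pi$ a density, and (A1) holds. There are at most $2^\ell\le M$ rules, which we repeat if necessary. As a prior, take the block signs independent and uniform. In Case II take the cell signs independent and uniform as well.

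*The block signs cannot be learned.* Fix a block and one of its cells. Condition on $\xi$ in that cell and on $\sigma$ outside that block. We claim that the two laws of the data, for the two signs of the block, have Kullback–Leibler divergence at most $C\theta^2$.

Reversing the sign affects only the outcomes of subjects with $z$ in the block and $|x|\le H/2$. When $\xi$ is known, each such outcome contributes at most $C\theta^2u^2$. In Case I the divergence is therefore at most $C\theta^2nu^2H/\ell$. This is at most $C\theta^2$, because $u\le u_0(t)$ gives $nu^2t\le\ell$, and $u\le u_1$ gives $nu^2h\le\ell$.

In Case II, call a cell *marked* if one of $V_1,\dots,V_N$ has $z$ in the cell and $|x|\le\theta t$. Reveal $\xi$ in all marked cells and in all cells outside the block. This can only increase the divergence. The joint law of the covariates, the treatments and the revealed signs does not depend on $\sigma$.

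Given these variables, the hidden signs remain independent and uniform, since no factor $\pi(V_i)$ involves them. Outcomes in different cells are conditionally independent. In a cell with a hidden sign, $\sigma\xi$ is uniform for either value of $\sigma$, so that cell contributes nothing.

It remains to count the affected outcomes in the fixed cell and in the marked cells of the block. The expected number in the fixed cell is at most $Cnh^p$. For the marked cells, count pairs consisting of an affected subject and a covariate that marks the same cell. Pairs formed by one subject contribute at most $Cnt/\ell$ in expectation, and the others contribute at most $CnNth^p/\ell$. The divergence is thus at most

$$C\theta^2u^2\left\{nh^p+\frac{nt}{\ell}+\frac{nNth^p}{\ell}\right\}\le C\theta^2,$$

where we used (12), $u\le u_0(t)$ and $u\le u_2(t)$, in that order. This proves the claim. By Pinsker's inequality, we can fix $\theta$ so that the total variation distance is at most $1/32$.

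*Part (a).* On $|x|\le\theta t$, the density does not depend on $x$, and $\tau$ has slope $1/2$ in $x$. Misplacing the threshold by $y$ within this range costs $\pi y^2/4$ at a given $z$. The regret of $d_{\sigma'}$ on a block $G$ is therefore $\theta^2\gamma|G|/4$ times

$$(t\mp u)^2\ \text{ in Case I},\qquad \tfrac34\big(\tfrac t2\mp u\big)^2+\tfrac14\big(\tfrac t2\pm u\big)^2=\tfrac{t^2}{4}\mp\tfrac{tu}{2}+u^2\ \text{ in Case II}.\tag{13}$$

The upper signs apply when $\sigma'=\sigma$ on $G$. Thus $d_\sigma$ is the oracle, $R_*\le t^2$, and a wrong sign on $G$ adds at least $\theta^2\gamma|G|tu/4$ to the regret. Under the prior, any selector gets each sign wrong with probability at least $31/64$. Summing over blocks proves (a).

*Part (b).* Take $t=w$, so that $u=w$. By (13), $R_*\le\frac3{16}\theta^2\gamma w^2$ under every law in the family.

Consider a point with $|x|<\theta w|\varphi(z)|$, and condition as above on the sign $\xi$ of its cell. The two signs of its block require opposite treatments at this point. Under either sign, $|\tau|\ge\frac12(\theta w|\varphi|-|x|)$. Any $\hat d$ errs at this point with probability at least $31/64$. Integrating against $\pi$, and using the oddness of $\varphi_0$, shows that the prior mean of $E\,R(\hat d)$ is at least $\frac{31}{128}\theta^2\gamma w^2$. Since $\frac54\cdot\frac3{16}=\frac{30}{128}$, part (b) follows. □

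## 6 Implications for super-learning

### 6.1 The value selector and the blip selector

Let $N=n$, and let $M$ be at most polynomial in $n$. Comparing the terms of (2) gives the three exponents in the abstract.

The proof of Theorem 1, using only $h=0$, gives the value selector the remainder $(\ell/n)^{2/3}$. By Theorem 2 this exponent is optimal for $p\ge3\beta$. The next result shows that the value selector loses a power of $n$ whenever $p<3\beta$. It also shows that the blip selector has no oracle inequality for regret with a vanishing remainder.

**Proposition 1.** *Let $P$ be the law in Section 5 with $\pi\equiv1$ and $\tau=x/2$. There are libraries of two candidates with $R_*=0$ on which the value selector has expected regret at least $cn^{-2/3}$ for large $n$. There is also such a library on which the regret of the blip selector tends in probability to a positive constant.*

**Proof:** Given $I(x>0)$ and $I(x>n^{-1/3})$, the value selector takes the second rule if $\sum_iD_iI(0<x_i\le n^{-1/3})<0$. This sum has bounded terms, mean $n^{1/3}/4$ and variance $(2+o(1))n^{2/3}$. By the central limit theorem, it is negative with probability bounded away from zero. The regret is then $n^{-2/3}/4$.

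The candidate blip functions $x$ and $x/2-1/16$ have mean squared errors $1/48$ and $1/256$. Their rules have regrets $0$ and $1/256$. The blip selector takes the second with probability tending to one. □

### 6.2 Asymptotic equivalence with the oracle

By (7), $E\,R_{\hat\jmath}/R_*\to1$ whenever $R_*/w^2\to\infty$. For $p\ge2$, both $2\beta/(2\beta+1)$ and $4\beta/(3\beta+p)$ exceed $2\beta/(2\beta+p)$. This gives the following result.

**Corollary 1.** *Let $P\in\mathcal M(\beta)$ with $p\ge2$ and $1<\beta\le m$, and let $M$ be at most polynomial in $n$. If $R_*\ge cn^{-2\beta/(2\beta+p)}$, then $E\,R_{\hat\jmath}/R_*\to1$.*

For cross-validation with a fixed number of folds, each of size $n$, compute $\tilde\Delta_{kj}$ on each fold and use the average in (5). In each fold, the error in (11) is at most $C(w\sqrt{R_j+R_k}+w^2)$. Jensen's inequality gives the same bound for regrets averaged over folds. The rest of the proof then gives (7) for these averaged regrets, with $R_*$ replaced by the expected averaged regret of the oracle.

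### 6.3 Unlabeled covariates

By (2), the remainder is $(\ell/n)^{2/3}$ as long as $N\le(n/\ell)^{p/(3\beta)}$. It then decreases like $N^{-2\beta/(3\beta+p)}$. It reaches $(\ell/n)^{2\beta/(2\beta+1)}$ at $N=(n/\ell)^{(\beta+p-1)/(2\beta+1)}$. Thus the dependence of the exponent on $p$ comes entirely from not knowing the distribution of $V$.

## 7 Minimax selection: multiple time-point treatment

### 7.1 Formulation

Let the data on a subject be $(X_1,A_1,\dots,X_K,A_K,Y)$, with $Y\in[0,1]$ and with each $A_k$ a fair coin independent of the past. Each $X_k$ takes values in a unit cube of positive dimension. Put $V_k=(X_1,\dots,X_k)$, and let $p$ be the dimension of $V_K$. A dynamic rule assigns treatment $d_k(H_k)$ at time $k$, where $H_k=(A_1,\dots,A_{k-1},V_k)$. In this section, subscripts on rules denote time, and $N=n$.

For a dynamic rule $e$, define

$$D_k^e=2^{K-k+1}(2A_k-1)\,Y\prod_{j>k}I(A_j=e_j(H_j)),\qquad\tau_k^e=E(D_k^e\mid H_k).$$

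This is the blip function at time $k$ when $e$ is followed afterwards. Backward induction defines the optimal rule by $d_k^*=I(\tau_k>0)$, where $\tau_k=\tau_k^{d^*}$.

For a treatment history $a\in\{0,1\}^{k-1}$, let $P_a$ be the law of the data given that history. The model $\mathcal M_K(\beta)$ requires the following for every $k$ and $a$, with $0<c_0<1/(4K)$.

* Under $P_a$, the conditional density of $X_k$ given $V_{k-1}$ lies in $[1/B,B]$.
* The function $\tau_k(a,\cdot)$ satisfies (A2).
* Its gradient with respect to $x_k$ has norm at least $c_0$ wherever $|\tau_k|\le c_0$.

Let $I_a^d(V_{k-1})$ indicate that $d$ assigns the history $a$. Switching from $e$ to $d$ one time point at a time gives the standard identity (see Murphy, 2005)

$$\Psi(d)-\Psi(e)=\sum_{k}\sum_{a}E_a[I_a^d\,(d_k-e_k)\,\tau_k^e].\tag{14}$$

In particular,

$$R(d)=\sum_k\sum_aE_a[I_a^d\,|\tau_k|\,I(d_k\ne d_k^*)].\tag{15}$$

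### 7.2 The selector

We cannot take $e$ in (14) to be a candidate, because the blip functions $\tau_k^e$ of a candidate may be far from smooth. We therefore compare all candidates through a common pilot rule.

**Lemma 6.** *Let $1<\beta\le m$ and $\zeta=(\log n/n)^{\beta/(2\beta+p)}$. From half of the sample, and without knowing $\beta$, one can construct a rule $e$ with the following property. For every $P\in\mathcal M_K(\beta)$, with probability at least $1-C/n$, for all $k$ and $a$,*

$$E_a[\,|\tau_k|I(e_k\ne d_k^*)\mid V_{k-1}]\le C\zeta^2,\qquad\|\tau_k^e-\tau_k\|_\infty\le C\zeta^2.\tag{16}$$

The proof is in the Appendix. For two candidates $d$ and $d'$, define

$$r_{k,a}=I_a^d(d_k-e_k)-I_a^{d'}(d'_k-e_k).$$

This function takes values in $\{-1,0,1\}$, since $d_k-e_k$ and $d_k'-e_k$ cannot have opposite signs. By (14),

$$\Psi(d)-\Psi(d')=\sum_{k,a}E_a[r_{k,a}\tau_k^e].$$

Estimate each term by $\tilde\Delta(r_{k,a})$ from Section 3.1. For this, use the pairs $(V_k,D_k^e)$ of the subjects in the other half of the sample who have history $a$, with $b=2^K$ and $\ell=2\log(Mn)$. Add these estimates and select by (5).

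### 7.3 Oracle inequality and optimality

**Theorem 3.** *Let $K$ be fixed, $1<\beta\le m$, $N=n$ and $\ell=2\log(Mn)\le n$. For every library of $M$ dynamic rules and every $P\in\mathcal M_K(\beta)$, this selector satisfies (6) and (7). Both parts of Theorem 2, with the value of $\ell$ given there, hold in $\mathcal M_K(\beta)$.*

**Proof:** We may assume $\ell\le2^{-K-1}n$, since otherwise $w\ge c$ and the upper bounds are trivial. Except with probability $C/n$, (16) holds and every treatment history occurs at least $2^{-K-1}n$ times in the second half of the sample. Condition on a pilot satisfying (16), and put $\eta=C\zeta^2$.

Fix $d$ and $d'$, and let $\rho=R(d)+R(d')$. Define

$$S'_{k,a}=\{I_a^d=I_a^{d'}=1,\ d_k\ne d_k'\},\qquad G_{k,a}=\{I_a^d\ne I_a^{d'}\}.$$

By (15), $E_a[\,|\tau_k|I_{S'_{k,a}}]\le\rho$, so Lemma 2 gives $P_a(S'_{k,a})\le C\sqrt\rho$.

On $G_{k,a}$ the two rules first separate at some time $j<k$. This set is therefore covered by the sets $S'_{j,a'}$, where $a'$ runs over the initial segments of $a$. The law of $V_j$ is the same under $P_a$ and $P_{a'}$, so $P_a(G_{k,a})\le C\sqrt\rho$. The support $S$ of $r_{k,a}$ lies in $S'_{k,a}\cup G_{k,a}$, and hence

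$$P_a(S)\le C\sqrt\rho .$$

On $S\cap G_{k,a}$, the one candidate that follows $a$ disagrees with $e_k$. Either that candidate or the pilot thus makes a wrong decision. Since $G_{k,a}$ is determined by $V_{k-1}$, (15) and (16) give

$$E_a[\,|\tau_k|I_S]\le2\rho+\eta P_a(G_{k,a})\le C\sqrt\rho\,(\sqrt\rho+\eta).$$

Condition on which subjects have history $a$. They form an independent sample from $P_a$, of size $n'\in[2^{-K-1}n,n]$. Use primes for the rates at this sample size, and take $t'=\max(\sqrt\rho,w')$. The first two hypotheses of Lemma 5 hold.

For the last hypothesis, suppose that $u'(t')<u_0'(t')$. Then $u_1'<u_0'(t')$, which means $t'<(\ell/n')^{1/(2\beta+1)}$. Since $\ell\ge1$, it follows that $\ell/t'\ge(n')^{1/(2\beta+1)}\ge c\log^2n$. Therefore

$$u'(t')\ge u_2'(t')=\Big(\frac{\ell}{n'^2t'}\Big)^{\frac{\beta}{2\beta+p}}\ge c\zeta^2 .$$

So the error of the pilot is small enough whenever smoothing is used, and Lemma 5 applies. Because $n'$ is of order $n$, its bound is at most $Ctu(t)$ with $t=\max(\sqrt\rho,w)$. Summing over $k$ and $a$ gives (11), and the proof of Theorem 1 then gives (6) and (7).

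For the lower bounds, draw $V_K$ as in Section 5, independently of the treatments. Let $Y$ be Bernoulli with mean

$$\frac38+\frac1{4K}\sum_{k<K}A_k+\Big(A_K-\frac12\Big)\tau(V_K).$$

All conditional densities lie in $[1/3,3]$. We have $\tau_K=\tau$, and $\tau_k=1/(4K)>c_0$ for $k<K$. These laws therefore belong to $\mathcal M_K(\beta)$.

Let each candidate treat at all times before $K$ and use $d_\sigma$ at time $K$. Its regret is given by (13), and the divergence bounds are unchanged up to constants. Finally, the regret of any dynamic rule is at least the single time-point regret of its last treatment, viewed as a function of $V_K$. The proof of Theorem 2 now applies. □

## 8 Concluding remarks

The suggestion of van der Laan (2013), that the value selector is suited to covariates of higher dimension, has a precise form. In $\mathcal M(\beta)$, with libraries of polynomial size and no unlabeled data, its remainder has the optimal exponent if and only if $p\ge3\beta$. In lower dimension the remedy is to keep the mean outcome as the criterion and to estimate its differences by borrowing outcomes from nearby subjects. The gain is limited by how well the covariate distribution can be learned along the decision boundary.

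The results have limits. When $w>u_1$, our lower bounds use discontinuous densities and libraries whose oracle regret is at least of order $w^2$. In that range we have not determined the rate for smooth densities, for libraries that contain the optimal rule, or for oracle inequalities with a large leading constant. The treatment mechanism is known throughout. The selector solves on the order of $M^2\log N$ quadratic programs, its constants have not been optimized, and we have not studied its performance in small samples.

## Appendix: Construction of the pilot rule

**Proof of Lemma 6:** Divide the half sample into $K$ parts of nearly equal size. We construct $e_K,\dots,e_1$ in turn, using a fresh part each time. We show by backward induction that, except with probability $C/n$,

$$e_k=d_k^*\quad\text{wherever }|\tau_k|>C\zeta.\tag{17}$$

Lemma 2, applied in the variable $x_k$, gives $P_a(|\tau_k|\le y\mid V_{k-1})\le Cy$. Thus (17) at time $k$ implies the first bound in (16) at that time.

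Next apply (15) to the remaining time points, conditionally on $(H_k,A_k)$. The first bound in (16) at all times after $k$ shows that following $e$ after time $k$ loses between $0$ and $C\zeta^2$, for either value of $A_k$. This gives $\|\tau_k^e-\tau_k\|_\infty\le C\zeta^2$. At $k=K$ this difference is zero. It therefore suffices to derive (17) at time $k$ from this bound on $\tau_k^e-\tau_k$.

Fix a history $a$, and use the subjects in the fresh part who have that history. Consider the subcubes of Lemma 3 at all dyadic scales $h\in[1/n,1]$. Let $\bar D_\alpha$ and $\bar f_\alpha$ be the sample means of $D_k^e$ and $\tau_k^e$ in an occupied subcube. There are at most $n\log_2(2n)$ occupied subcubes. By Hoeffding's inequality, except with probability $C/n$, all of them satisfy

$$|\bar D_\alpha-\bar f_\alpha|\le2^K\sqrt{8\log n/N_\alpha}.$$

For a point $v$ and a scale $h$, let $Q$ be the cube containing $v$. If $Z_Q\ge1$, take the coefficients of Lemma 3 with least Euclidean norm. Form the interval with center $\sum_\alpha c_\alpha(v)\bar D_\alpha$ and half-length $2^{K+1}\sqrt{8\log n/Z_Q}$. If $Z_Q=0$, use the whole real line.

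In the first case the interval contains $\sum_\alpha c_\alpha(v)\bar f_\alpha$. By Lemma 3 and Taylor's theorem, this number is within $C(h^\beta+\zeta^2)$ of $\tau_k(a,v)$. Starting from zero, project onto these intervals from coarse to fine. Call the result $\hat\tau_k(a,v)$, and set $e_k=I(\hat\tau_k>0)$.

Take a dyadic $h$ of order $(\log n/n)^{1/(2\beta+p)}$. Then $nh^p$ grows at least like a positive power of $n$. By the lower bound on the density and a union bound, all cubes at this scale have $Z_Q\ge cnh^p$, except with probability $C/n$. Lemma 1 now gives, simultaneously for all $v$,

$$|\hat\tau_k(a,v)-\tau_k(a,v)|\le C\left(\sqrt{\frac{\log n}{nh^p}}+h^\beta+\zeta^2\right)\le C\zeta .$$

A union bound over the histories $a$ proves (17) and completes the induction. □
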